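# On the Price of Momentum in Soft-max Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive momentum is a standard way to reduce the variance of policy gradient (PG) methods. For soft-max policies with a log barrier, Ding, Zhang and Lavaei proved that the momentum method STORM-PG-S reaches average sub-optimality $\epsilon$ with $\tilde O(\epsilon^{-4.5})$ trajectories. We show that, for this method, the exponent can be lowered to $3$ and no further. The upper bound holds for every finite Markov decision process with an exploratory initial distribution. The lower bound holds on $K$-armed bandits with fixed reward gaps and initial logits of size $O(\log(1/\epsilon))$. Momentum is its cause: on the same instances and with the same step sizes, vanilla PG needs only $\tilde O(\epsilon^{-2.5})$ trajectories. Without the barrier, vanilla PG finds the best arm in time polynomial in $1/\epsilon$, while the momentum method, with constant probability, takes time at least a tower of $K-2$ exponentials.

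## 1 Introduction

Policy gradient methods, beginning with REINFORCE (Williams, 1992), improve a parameterized policy using sampled trajectories. The soft-max parameterization is the basic test case for their global convergence. With a log barrier, it admits polynomial guarantees for exact gradients (Agarwal et al., 2021) and for sampled gradients (Zhang et al., 2021).

The STORM estimator (Cutkosky and Orabona, 2019) reduces variance by carrying the previous gradient estimate forward and correcting it. Huang et al. (2020) and Yuan et al. (2020) adapted it to PG. Ding et al. (2022) proved that the soft-max version, STORM-PG-S, has global sample complexity $\tilde O(\epsilon^{-4.5})$, compared with the $\tilde O(\epsilon^{-6})$ bound for vanilla PG. A comparison of upper bounds does not identify the true exponent, nor does it show that momentum speeds up the algorithm.

We determine the exponent and show that momentum can slow the algorithm down. The mechanism is as follows. When the policy switches from one action to another at step size $h$, the estimator acquires an error of order $\sqrt h$. It remembers this error for about $h^{-2}$ iterations. Because the soft-max saturates, no gradient opposes the error, and the logits overshoot by
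$$h\cdot\sqrt h\cdot h^{-2}=h^{-1/2}.$$
Thus a smaller step size produces a larger overshoot. The overshoot delays the next switch, which then occurs at a still smaller step size.

| Setting | Vanilla PG | STORM-PG-S |
|---|---|---|
| General, barrier (earlier work) | $\tilde O(\epsilon^{-6})$ | $\tilde O(\epsilon^{-4.5})$ |
| General, barrier (this paper) | | $\tilde O(\epsilon^{-3})$ |
| $K$-armed example, barrier | $\tilde O(\epsilon^{-2.5})$ | $\tilde\Omega(\epsilon^{-3+8/4^K})$ |
| $K$-armed example, no barrier | $\le\epsilon^{-6K^2}$ | $\ge\exp^{(K-2)}(\epsilon^{-1/3})$ |

*Table 1: The first three rows count trajectories needed for average sub-optimality $\epsilon$. The last row counts iterations until the best arm has probability $1/2$, with the probabilities given in Theorems 4.3 and 4.4. Here $\exp^{(n)}$ is the $n$-fold exponential.*

Our contributions are the following.

- We prove a lower bound for STORM-PG-S whose exponent tends to $3$ as the number of actions grows. With three actions it already exceeds our upper bound for vanilla PG on the same instance.
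- We show that, without the barrier, momentum can turn a polynomial running time into a tower of exponentials, even on a bandit.
- We prove the matching upper bound $\tilde O(\epsilon^{-3})$, with no assumption on the variance of the importance weights.

Appendices A and B cover related work and notation.

## 2 Preliminaries

### 2.1 Reinforcement learning

Consider a finite Markov decision process (MDP) $(\mathcal S,\mathcal A,\mathbb P,r,\gamma)$ with rewards in $[0,1]$. Write $V^\pi$ and $A^\pi$ for the value and advantage functions, and $d_\mu^\pi$ for the normalized discounted state visitation distribution from $\mu$. Let $J_\mu(\theta)=\mathbb E_{s\sim\mu}V^{\pi_\theta}(s)$, with supremum $J_\mu^*$.

Trajectories start from $\mu$, where $\mu_{\min}=\min_s\mu(s)>0$, and performance is measured under a distribution $\rho$. We use the criterion of Ding et al. (2022):
$$R_T=J_\rho^*-\frac1T\sum_{t=1}^T\mathbb E J_\rho(\theta_t).$$

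### 2.2 Policy parameterization

The soft-max policy is $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. The policy gradient theorem and the performance difference lemma give (see Agarwal et al., 2021)
$$\frac{\partial J_\mu}{\partial\theta(s,a)}=\frac{d_\mu^{\pi_\theta}(s)\pi_\theta(a|s)A^{\pi_\theta}(s,a)}{1-\gamma},\qquad J_\mu^*-J_\mu(\theta)\le\frac{\max_{s,a}A^{\pi_\theta}(s,a)}{1-\gamma}.\tag{1}$$
The log barrier of weight $\lambda$ is $\nu\sum_{s,a}\log\pi_\theta(a|s)$, where $\nu=\lambda/(|\mathcal S||\mathcal A|)$.

## 3 Trajectory-based policy gradient estimator

For a trajectory of length $H$, we use the GPOMDP estimator with zero baseline,
$$g(\theta)=\sum_{i=0}^{H-1}\gamma^ir(s_i,a_i)\sum_{l=0}^i\nabla\log\pi_\theta(a_l|s_l).$$
It is unbiased for the gradient of the truncated value $J_\mu^H$.

**Proposition 3.1** (Ding et al., 2022, Proposition 3.2, for soft-max policies). *Score functions have norm at most $2$. The estimator $g$ has norm at most $2(1-\gamma)^{-2}$ and is $(1-\gamma)^{-2}$-Lipschitz. For every initial distribution $\mu$, $J_\mu$ is $L$-smooth with $L=9(1-\gamma)^{-3}$, and*
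$$\|\nabla J_\mu^H-\nabla J_\mu\|\le2\Big(\frac{H+1}{1-\gamma}+\frac{\gamma}{(1-\gamma)^2}\Big)\gamma^H.$$

### 3.1 Momentum-based policy gradient

STORM-PG-S uses $\eta_t=k(m+t)^{-1/3}$, $\beta_1=1$ and $\beta_{t+1}=c\eta_t^2\le1$. At iteration $t$ it samples $B$ trajectories under $\theta_t$ and sets
$$u_t=(1-\beta_t)u_{t-1}+\frac1B\sum_{i=1}^B\big[g_i(\theta_t)-(1-\beta_t)w_i\,g_i(\theta_{t-1})\big],\tag{2}$$
$$\theta_{t+1}=\theta_t+\eta_t\Big(u_t+\nu\sum_{s,a}\nabla\log\pi_{\theta_t}(a|s)\Big).\tag{3}$$
Here $w_i$ is the likelihood of trajectory $i$ under $\theta_{t-1}$ divided by its likelihood under $\theta_t$. *Vanilla PG* is the same algorithm with $\beta_t\equiv1$.

The error $e_t=u_t-\nabla J_\mu^H(\theta_t)$ satisfies $e_t=(1-\beta_t)e_{t-1}+\xi_t$, where $\xi_t$ is the batch average in (2) minus its conditional mean. Define
$$\tau_t=\sum_{i=1}^{t-1}\eta_i,\qquad\Pi_{t,i}=\prod_{l=t+1}^i(1-\beta_l),\qquad\Lambda_t=\sum_{i\ge t}\eta_i\Pi_{t,i}.$$
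We call $\tau_t$ the *clock*. The vector $\Lambda_te_t$ is the total future displacement caused by the present error.

**Lemma 3.2.** *For STORM-PG-S,*
$$\frac1{c\eta_t}\le\Lambda_t\le\frac1{c\eta_t}+\frac1{3c^2k^3}.$$
*Given a starting time $\sigma$, define for $t\ge\sigma$*
$$N_t=\sum_{i=\sigma}^{t-1}\eta_ie_i,\qquad M_t=\Lambda_\sigma e_\sigma+\sum_{i=\sigma+1}^t\Lambda_i\xi_i.$$
*Then, with $\alpha_t=\eta_t/\Lambda_t\in(0,1]$,*
$$\Lambda_te_t=M_t-N_t,\qquad N_{t+1}=(1-\alpha_t)N_t+\alpha_tM_t.\tag{4}$$

The displacement $N$ is therefore a moving average of the martingale $M$. In particular, $\|N_t\|\le\max_{\sigma\le i<t}\|M_i\|$. The proof is in Appendix C.

## 4 Limits of momentum-based policy gradient

### 4.1 Lower bounds

#### 4.1.1 Preliminary tools

**The example.** Fix $K\ge3$ and put $\ell=\log(1/\epsilon)$. There are two states, $\mathsf{in}$ and $\mathsf{out}$, and $K$ actions. Every transition leads to $\mathsf{out}$. Take $\gamma=1/2$, let $\mu=\rho$ be uniform, and set
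$$r(\mathsf{in},a)=a/K,\quad r(\mathsf{out},a)=0,\qquad\theta_1(\mathsf{in},a)=-3a\ell,\quad\theta_1(\mathsf{out},a)=0.$$

The logits at $\mathsf{out}$ never move. For every $H\ge1$, this is a bandit with mean rewards $r_a=a\Delta$, where $\Delta=1/(2K)$. Write $\pi_t$ for the policy at $\mathsf{in}$, and let
$$J_t=\sum_a\pi_{t,a}r_a,\qquad T_{\rm hit}=\min\{t:\pi_{t,K}\ge1/2\}.$$
Every iterate before $T_{\rm hit}$ has sub-optimality at least $\Delta/2$.

**Parameters.** Fix $k>0$ and put $P=2+c+1/c+m+B$. We call $c>0$, $m\ge0$, $B\ge1$ *admissible* if
$$\eta_1\le1,\qquad c\eta_1^2\le1,\qquad P\le\epsilon^{-a_0},$$
where $a_0=a_0(K,k)>0$ is sufficiently small. The choices of Ding et al. are polylogarithmic in $1/\epsilon$, so they are admissible for small $\epsilon$.

In this subsection and Appendix D, $C$ denotes a deterministic quantity at most $P^{O(1)}$, with exponent depending only on $K$ and $k$. Each of the finitely many expressions $C\epsilon^z$ with $z>0$ that occur is therefore as small as needed. The quantities $1+\tau_t$, $t^{2/3}$ and $\eta_t^{-2}$ agree up to factors $C$.

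We treat two regimes together, each with a deadline $t^\star$:

- (R1) $0\le\lambda\le\epsilon$ and $t^\star=\lfloor\epsilon^{-2}\rfloor$;
- (R2) $\lambda=0$ and $t^\star=\infty$.

In both, $\lambda\le C\eta_t^{3/2}$ for $t\le t^\star$.

**Coordinates.** The shifted logits $\phi_t=\theta_t(\mathsf{in},\cdot)-\nu\tau_t\mathbf1$ define the same policy and satisfy
$$\phi_{t+1}=\phi_t+\eta_tv_t,\qquad v_{t,a}=\pi_{t,a}(r_a-J_t-\lambda/2)+e_{t,a},\qquad\sum_av_{t,a}=-\lambda/2.\tag{5}$$
We call $v_t-e_t$ the *drift*. Its $a$-th coordinate has absolute value at most $\pi_{t,a}$.

In stage $j$, arm $j+1$ takes over from arm $j$, and the other arms are called *idle*. Write
$$p_t=\pi_{t,j},\qquad q_t=\pi_{t,j+1},\qquad\iota_t=1-p_t-q_t,\qquad x_t=\phi_{t,j+1}-\phi_{t,j}.$$

**Definition 4.1.** A time $\sigma$ is *$j$-quiet with lead* $\Gamma=-x_\sigma$ if $\Gamma\ge3\ell$, $\tau_\sigma\le e^\Gamma$, $\Lambda_\sigma\|e_\sigma\|\le1$, and
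$$|\phi_{\sigma,a}+3a\ell|\le9j\quad(a>j),\qquad\phi_{\sigma,a}\le-3(K+1)\ell+9j\quad(a<j).$$

#### 4.1.2 Theoretical results

The first lemma shows that a large lead causes a long wait. We interpret $\Gamma/0$ as $\infty$.

**Lemma 4.1** (Plateau). *Let $j<K$, and let $\sigma\le t^\star$ be a $j$-quiet stopping time with lead $\Gamma$. Let $\sigma'$ be the first $t\ge\sigma$ with $q_t\ge\eta_t^{3/5}$. With conditional probability at least $1/2$, the following hold. For $\sigma\le t\le\min(\sigma',t^\star)$ we have $p_t>1/2$. Either $\sigma'>t^\star$, or $\sigma'$ is finite and, with $h=\eta_{\sigma'}$:*

*(a) $\tau_{\sigma'}\ge\min\{e^{\Gamma/2},\Gamma/\lambda\}/C$;*

*(b) at time $\sigma'$,*
$$h\le C\sqrt\epsilon,\quad\lambda\le Ch^{3/2},\quad\Lambda\|e\|\le4,\quad h^{3/5}\le q\le p,\quad\iota\le\epsilon h\sqrt{pq};\tag{6}$$

*(c) each idle coordinate of $\phi$ has moved by at most $3$, and $|\phi_{\sigma',j}|+|\phi_{\sigma',j+1}|\le C\log(1/h)$.*

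On the plateau the policy is almost deterministic, so $M$ has very little variance. Appendix D.2 gives the proof. The next lemma describes the switch that follows.

**Lemma 4.2** (Overshoot). *Suppose that (6) holds at a stopping time $\sigma$, with $h=\eta_\sigma$. Put $n=\lceil h^{-2.1}\rceil$. With conditional probability at least $1/C$:*

*(a) throughout $[\sigma,\sigma+2n]$, we have $\iota_t<1/2$, each idle coordinate of $\phi$ stays within $6$ of its value at $\sigma$, and $\phi_j+\phi_{j+1}$ stays within $6K$ of its value at $\sigma$;*

*(b) at time $\sigma+2n$, we have $x\ge h^{-1/2}/C$ and $\Lambda\|e\|\le1$.*

During the switch, $M$ gains variance of order $1/h$. With probability at least $1/C$, it ends up favoring the new leader by $h^{-1/2}/C$. Saturation then suppresses new noise, and (4) transfers this amount to the logits. The details are in Appendix D.3.

Applying the two lemmas alternately gives the lower bounds.

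**Theorem 4.3.** *Run STORM-PG-S on the example with admissible parameters.*

*(a) For every $\lambda\in[0,\epsilon]$,*
$$\Pr\big(T_{\rm hit}>\epsilon^{-2+8/4^K}/C\big)\ge1/C.$$
*Consequently, $R_T\le\epsilon$ requires $T\ge\epsilon^{-3+8/4^K}/C$.*

*(b) For $\lambda=0$,*
$$\Pr\big(T_{\rm hit}>\exp^{(K-2)}(\epsilon^{-1/3})\big)\ge1/C.$$
*Consequently, $R_T\le\epsilon$ requires $T\ge\exp^{(K-2)}(\epsilon^{-1/3})$.*

If $c,m,B$ do not depend on $\epsilon$, neither does $C$. The next theorem shows that both delays are due to momentum.

**Theorem 4.4.** *Run vanilla PG on the same example, with the same step sizes and batch size.*

*(a) For $\lambda=\epsilon/12$, we have $R_T\le\epsilon$ for some $T\le C\ell^{3/2}\epsilon^{-5/2}$.*

*(b) For $\lambda=0$, we have $T_{\rm hit}\le\epsilon^{-6K^2}$ with probability at least $1-2\epsilon$.*

These theorems are proved in Appendices D.4 and D.5.

**Remark 4.5.** The example has mismatch coefficient $3/2$, so $\epsilon/12$ is exactly the barrier weight prescribed by Ding et al. Its initial barrier penalty is only $O(\epsilon\ell)$. A weight much larger than $\epsilon$ makes the regularized optimum itself too inaccurate. Indeed, for $\lambda\le1$, stationarity gives arm $1$ probability at least $\nu$, and hence sub-optimality at least $\lambda/(4K^2)$.

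### 4.2 A matching upper bound

#### 4.2.1 Preliminary tools

Now consider any finite MDP. Fix $k>0$ and $B\ge1$, let $\lambda\in(0,1/2]$, and put $T=\lceil\lambda^{-3}\rceil$. Here and in Appendix E, $C$ denotes a polynomial in
$$|\mathcal S|,\quad|\mathcal A|,\quad(1-\gamma)^{-1},\quad\mu_{\min}^{-1},\quad\|\theta_1\|_\infty,\quad\log(1/\lambda),$$
with coefficients depending on $k$. We now write $v_t=(\theta_{t+1}-\theta_t)/\eta_t$.

The following lemma is a pathwise form of the Lyapunov argument of Cutkosky and Orabona (2019) and Ding et al. (2022), together with a bound on the overshoot.

**Lemma 4.6.** *There are $H,c,m,\kappa\in[1,C]$ with the following property, provided $m\le T$. With probability at least $1-\lambda$, all steps up to time $T$ have norm at most $1$, and there are numbers $Y_t\ge\|e_t\|^2$ such that*
$$\Psi_t=J_\mu^*-J_\mu(\theta_t)+\frac{Y_t}{8\kappa\eta_{t-1}},\qquad f_t=\|v_t\|^2+Y_t+\eta_t^2$$
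*satisfy*
$$\Psi_{t+1}\le\Psi_t-\tfrac18\eta_tf_t+C\eta_t^3\qquad(t<T),\tag{7}$$
$$\max_{r\le i\le i'\le t}\Big\|\sum_{l=i}^{i'-1}\eta_le_l\Big\|^2\le\frac C{\eta_t}\Big(\Psi_r+\sum_{l=r}^{t-1}\eta_l^3\Big)\qquad(r\le t\le T).\tag{8}$$

#### 4.2.2 Theoretical results

An action whose advantage stays above $\lambda/\mu_{\min}$ has a logit that drifts upward at rate at least $\nu/2$. This cannot continue for long unless the logits have a large range, and (8) bounds that range in terms of $\Psi$. Reducing $\Psi$ therefore shortens the time needed to reduce it again.

**Theorem 4.7.** *With the parameters of Lemma 4.6, with probability at least $1-\lambda$,*
$$J_\rho^*-J_\rho(\theta_t)\le\frac C{\lambda^2t}\qquad\text{for all }t\le T=\lceil\lambda^{-3}\rceil.$$
*In particular, $R_T\le C\lambda$. If $\|\theta_1\|_\infty=O(\log(1/\epsilon))$, a choice $\lambda=\tilde\Theta(\epsilon)$ with $\lambda\le\epsilon$ gives $R_T\le\epsilon$ after $\tilde O(\epsilon^{-3})$ trajectories.*

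The proof is in Appendix E.2.

**Remark 4.8.** Theorems 4.3(a) and 4.7 concern the same algorithm, criterion and class of initializations. For any $\delta>0$, taking $8/4^K<\delta$ rules out a bound $\tilde O(\epsilon^{-3+\delta})$. The optimal exponent in Theorem 4.4 of Ding et al. is therefore $3$, for fixed $k$ and polylogarithmic $c,m$. Our upper bound uses $1/\mu_{\min}$ in place of their mismatch coefficient, and we have not optimized its polynomial factors.

## 5 Conclusion

We determined the sample complexity exponent of STORM-PG-S and showed that recursive momentum can make soft-max PG far slower than vanilla PG. Although the estimator is accurate at each switch, its small error lasts long enough to move the logits a great distance.

The lower bounds concern this algorithm with a fixed step-size constant $k$, and they use a non-uniform initial policy. Our comparison with vanilla PG is on these instances only. It remains open whether the separation occurs from the uniform policy, and whether resetting the estimator after each switch removes it.

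## References

- Agarwal, A., Kakade, S., Lee, J., and Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*.
- Burkholder, D. (1973). Distribution function inequalities for martingales. *Annals of Probability*.
- Cesani, L., Papini, M., and Restelli, M. (2026). Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.
- Cutkosky, A. and Orabona, F. (2019). Momentum-based variance reduction in non-convex SGD. *NeurIPS*.
- Defazio, A. and Bottou, L. (2019). On the ineffectiveness of variance reduced optimization for deep learning. *NeurIPS*.
- Ding, Y., Zhang, J., and Lavaei, J. (2022). On the global optimum convergence of momentum-based policy gradient. *AISTATS*. arXiv:2110.10116.
- Fatkhullin, I., Barakat, A., Kireeva, A., and He, N. (2023). Stochastic policy gradient methods: Improved sample complexity for Fisher-non-degenerate policies. *ICML*.
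- Ghadimi, E., Feyzmahdavian, H., and Johansson, M. (2015). Global convergence of the heavy-ball method for convex optimization. *ECC*.
- Huang, F., Gao, S., Pei, J., and Huang, H. (2020). Momentum-based policy gradient methods. *ICML*.
- Kumar, N., et al. (2026). Optimal sample complexity for single time-scale actor-critic with momentum. arXiv:2602.01505.
- Lattimore, T. (2026a). A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219.
- Lattimore, T. (2026b). A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547.
- Li, G., Wei, Y., Chi, Y., and Chen, Y. (2023). Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*.
- Mei, J., Xiao, C., Dai, B., Li, L., Szepesvári, C., and Schuurmans, D. (2020). Escaping the gravitational pull of softmax. *NeurIPS*.
- Naskar, A., et al. (2026). Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization. arXiv:2612.38297.
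- Williams, R. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*.
- Yuan, H., Lian, X., Liu, J., and Zhou, Y. (2020). Stochastic recursive momentum for policy gradient methods. arXiv:2003.04302.
- Zhang, J., Kim, J., O'Donoghue, B., and Boyd, S. (2021). Sample efficient reinforcement learning with REINFORCE. *AAAI*.

# Supplementary Materials

## A Related work

**Momentum-based policy gradient.** To our knowledge, $4.5$ was the best known exponent for STORM-PG-S. Fatkhullin et al. (2023) and Cesani et al. (2026) obtain $\tilde O(\epsilon^{-2})$ for other momentum methods under an inequality $J^*-J\le\chi\|\nabla J\|+\psi$, treating $\chi$ as a constant. Cesani et al. also prove an $\Omega(\epsilon^{-2})$ bound for all algorithms. These results do not determine our exponent: at the initial point of our example, $\psi\le\epsilon$ already forces $\chi=\Omega(\epsilon^{-3})$. Kumar et al. (2026) analyze a different, actor-critic method through gradient domination.

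We do not treat the Fisher-non-degenerate result of Ding et al. Naskar et al. (2026) showed that its assumptions already place every policy within the stated approximation error.

**Lower bounds for soft-max policy gradient.** Mei et al. (2020) established the sensitivity of soft-max PG to initialization. Li et al. (2023) proved a lower bound of order $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ for exact, unregularized PG, using a chain in which each delay amplifies the next. We borrow both themes. In our example the amplification comes from the estimator, needs only one decision state, and persists under a log barrier. Lattimore (2026a) shows, in a diffusion model, that sampling noise causes linear regret when a constant step size is too large. Our overshoot instead grows as the step size decreases.

**Techniques.** Defazio and Bottou (2019) attributed empirical failures of recursive estimators to accumulated error. Lemma 3.2 is a version of the auxiliary-iterate device used for heavy-ball methods (Ghadimi et al., 2015). The fact that the barrier raises the logit of an advantageous action comes from Agarwal et al. (2021). The potential argument for vanilla PG is in the spirit of Lattimore (2026b).

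## B Notation

Norms are Euclidean unless marked. The field $\mathcal F_t$ is generated by the first $t$ batches, so $e_t$, $v_t$ and $\theta_{t+1}$ are $\mathcal F_t$-measurable. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For a martingale $X$, put
$$\langle X\rangle_{\sigma,t}=\sum_{i=\sigma}^{t-1}\mathbb E_i\|X_{i+1}-X_i\|^2.$$
In stage $j$, $\hat z=z_{j+1}-z_j$, and $z^\circ$ is the restriction of a vector $z$ to the idle arms. The value of $C$ may change between occurrences.

## C Supporting results

**Proof of Lemma 3.2.** The numbers $\beta_{i+1}\Pi_{t,i}=\Pi_{t,i}-\Pi_{t,i+1}$, for $i\ge t$, sum to $1$ because $\sum_i\beta_i=\infty$. Hence
$$c\Lambda_t=\sum_{i\ge t}\frac{\Pi_{t,i}-\Pi_{t,i+1}}{\eta_i}\ge\frac1{\eta_t}.$$
Concavity of the cube root gives $\eta_{i+1}^{-1}-\eta_i^{-1}\le\eta_i^2/(3k^3)=\beta_{i+1}/(3ck^3)$. Summation by parts then gives $c\Lambda_t\le\eta_t^{-1}+1/(3ck^3)$.

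Since $\Lambda_t=\eta_t+(1-\beta_{t+1})\Lambda_{t+1}$,
$$N_{t+1}+\Lambda_{t+1}e_{t+1}=N_t+\Lambda_te_t+\Lambda_{t+1}\xi_{t+1}.$$
This proves the first identity in (4). The second follows from $N_{t+1}=N_t+\eta_te_t$. ∎

**Lemma C.1.** *Let $X$ be a square-integrable martingale started at a stopping time $\sigma$, and let $z,w>0$ be $\mathcal F_\sigma$-measurable. The event*
$$\mathcal E_\sigma(X;z,w)=\{\exists t\ge\sigma:\ \|X_t-X_\sigma\|\ge z,\ \langle X\rangle_{\sigma,t}\le w\}$$
*has conditional probability at most $w/z^2$.*

*Proof.* Stop just before the predictable variation exceeds $w$, and apply Doob's maximal inequality to $\|X_t-X_\sigma\|^2$. ∎

**Lemma C.2.** *Let $a\ge1$. Let $X$ be the terminal value of a real martingale that starts at $0$, has increments bounded by $a$, and has predictable variation at most $a^2$. If $\mathbb EX^2\ge a^{-2}$, then $\Pr(X\ge c_0a^{-5})\ge c_0a^{-12}$ for an absolute constant $c_0>0$.*

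*Proof.* The Burkholder–Rosenthal inequality (Burkholder, 1973, Theorem 21.1) bounds $\mathbb EX^4$ by an absolute constant times $\mathbb E\langle X\rangle^2+\mathbb E\max_i|X_{i+1}-X_i|^4$. Thus $\mathbb EX^4=O(a^4)$. Since $\mathbb EX=0$, Hölder's inequality gives
$$2\mathbb EX_+=\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}=\Omega(a^{-5}).$$
Apply the Paley–Zygmund inequality to $X_+$, using $\mathbb EX_+^2\le a^2$. ∎

## D Proofs of results in Section 4.1

### D.1 Noise in the example

**Lemma D.1.** *If $\eta_t\|v_t\|_\infty\le5$, then for every arm $b$,*
$$|\Lambda_{t+1}\xi_{t+1,b}|\le C(\eta_t+\|v_t\|),$$
$$\mathbb E_t(\Lambda_{t+1}\xi_{t+1,b})^2\le C\pi_{t,b}(1-\pi_{t,b})(\eta_t^2+\|v_t\|^2).$$

*Proof.* Represent a trajectory by an arm $a\sim\pi_{t+1}$ and an independent fair bit $\chi$, which indicates a start at $\mathsf{in}$. Put $F_{t,a}=\pi_{t,a}(\mathbf1_a-\pi_t)$. The corresponding summand in (2) is
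$$\Xi=\frac{2\chi r_a}{\pi_{t+1,a}}\big[F_{t+1,a}-(1-\beta_{t+1})F_{t,a}\big].\tag{9}$$
Let $d=\eta_t\|v_t\|_\infty$. In one step, each $\pi_b$ and each $1-\pi_b$ changes by a factor in $[e^{-2d},e^{2d}]$. Therefore
$$|\Xi_b|\le|\mathbf1\{a=b\}-\pi_{t+1,b}|\,(\beta_{t+1}+e^{4d}-1).$$
The second factor is at most $C\eta_t(\eta_t+\|v_t\|)$. The first is at most $1$ and has second moment at most $e^{4d}\pi_{t,b}(1-\pi_{t,b})$. Center, average over the batch, and use $\Lambda_{t+1}\le C/\eta_t$. ∎

### D.2 Proof of Lemma 4.1

Start $M$ and $N$ at $\sigma$. Discard the event $\mathcal E_\sigma(M;1,\epsilon^{1/20})$, whose probability is at most $\epsilon^{1/20}\le1/2$. Sums below start at $\sigma$.

We show by induction that, for $\sigma\le t\le\min(\sigma',t^\star)$,
$$\|M_t\|\le2,\qquad q_t\le\epsilon^{1/4},\qquad\sum_{i\le t}\eta_i\iota_i\le1.\tag{10}$$
This holds at $\sigma$. Suppose it holds at all times before $t$. By (4), $\|N_i\|\le2$ for $i\le t$. For $i<t$ we also have $\|e_i\|\le4/\Lambda_i\le C\eta_i$ and $\eta_i\|v_i\|_\infty\le5$. The idle logits have moved by at most $3$ through time $t$.

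**Step 1: drift.** Put $\Sigma_i=\sum_{l<i}\eta_lq_l$. We claim that, for $i\le t$,
$$\phi_{i,j+1}\ge\phi_{\sigma,j+1}-2+\tfrac\Delta2\Sigma_i,\qquad\iota_i\le C\epsilon^3q_ie^{-\Delta\Sigma_i/2}.\tag{11}$$
The first inequality implies the second by Definition 4.1. If both hold at some $i<t$, then $0\le J_i-r_j\le q_i$. The drift of $\phi_{j+1}$ then lies in $[\Delta q_i/2,q_i]$, and that of $\phi_j$ lies in $[-q_i-\lambda,0]$. Summing the drifts and using $\|N_{i+1}\|\le2$ proves (11) at $i+1$.

Since $q_t\le e^{10}q_{t-1}$, we have $p_i>1/2$ for all $i\le t$. The drift bounds give $x_{i'}-x_i\ge\frac\Delta2(\Sigma_{i'}-\Sigma_i)-8$ for $i\le i'\le t$. As $q_i=p_ie^{x_i}$, this yields
$$q_i\le Cq_{i'}e^{-\Delta(\Sigma_{i'}-\Sigma_i)/2}.\tag{12}$$
Comparing sums with integrals in the variable $\Sigma$, we obtain from (11) and (12)
$$\sum_{i\le t}\eta_i\iota_i\le C\epsilon^3,\qquad\sum_{i<t}\eta_iq_i^{1+y}\le Cq_t^y\quad(y=\tfrac13,\tfrac12).\tag{13}$$
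This proves the third part of (10).

**Step 2: the size of $q_t$.** If $x_i\le-\Gamma/2$ for all $i\le t$, then $q_t\le e^{-\Gamma/2}\le\epsilon^{3/2}$.

Otherwise, consider the first time $x$ exceeds $-\Gamma/2$. The upper bounds on the drift give $\Gamma/2-4\le(2e^{-\Gamma/2}+\lambda)\tau_t$. Thus
$$\tau_t\ge\min\{e^{\Gamma/2},\Gamma/\lambda\}/C\ge1/(C\epsilon).\tag{14}$$
Since $t-1<\sigma'$, it follows that $q_t\le e^{10}\eta_{t-1}^{3/5}\le C\epsilon^{3/10}$. In both cases $q_t\le\epsilon^{1/4}$.

**Step 3: noise.** For $i<t$ we have $\|v_i\|\le C(q_i+\eta_i)$ and $q_i^{5/3}<\eta_i$. Lemma D.1, Hölder's inequality and (13) give
$$\begin{aligned}\langle M\rangle_{\sigma,t}&\le C\sum_{i<t}(\eta_i^2q_i+q_i^3)\\&\le C\Big(\sum_{i<t}\eta_i^4\Big)^{1/3}\Big(\sum_{i<t}\eta_iq_i^{3/2}\Big)^{2/3}+C\sum_{i<t}\eta_iq_i^{4/3}\\&\le Cq_t^{1/3}\le\epsilon^{1/20}.\end{aligned}$$
Outside the discarded event, $\|M_t\|\le2$. This completes the induction.

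**Step 4: the endpoint.** Write $\tau_t-\tau_\sigma=\sum_{i<t}(\Sigma_{i+1}-\Sigma_i)/q_i$. By (12),
$$e^{-\Gamma+\Delta\Sigma_i/2}/C\le q_i\le Ce^{-\Delta(\Sigma_t-\Sigma_i)/2}.$$
Integral comparison and $\tau_\sigma\le e^\Gamma$ give
$$(e^{\Delta\Sigma_t/2}-1)/C\le\tau_t\le Ce^\Gamma.\tag{15}$$
In particular, $\sigma'$ is finite in (R2).

Suppose that $\sigma'\le t^\star$, and take $t=\sigma'$. In the first case of Step 2, $h^{3/5}\le e^{-\Gamma/2}$, which implies (14). Hence (a) holds in both cases, and $h\le C\sqrt\epsilon$.

By (15), $\Sigma_{\sigma'}\le C\log(1/h)$. Since also $\ell\le C\log(1/h)$, the drift bounds give $|\phi_{\sigma',j+1}|\le C\log(1/h)$. Together with $\frac35\log h\le x_{\sigma'}\le0$, this proves (c).

Only the last inequality in (6) remains. In (R1), it follows from $\iota\le C\epsilon^3q$ and $h\ge\epsilon^{2/3}/C$. In (R2), the sum of the logits is constant, so
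$$\tfrac12(\phi_{\sigma',j}+\phi_{\sigma',j+1})\ge\phi_{\sigma,j+1}+\Gamma/2-2K.$$
Now use the identity
$$\frac{\iota}{\sqrt{pq}}=\sum_{a\ \rm idle}\exp\Big(\phi_a-\frac{\phi_j+\phi_{j+1}}2\Big).\tag{16}$$
At $\sigma'$ its right side is at most $C\epsilon^3e^{-\Gamma/2}$. By (15), this is at most $C\epsilon^3h\le\epsilon h$. ∎

### D.3 Proof of Lemma 4.2

Start $M$ and $N$ at $\sigma$, so that $\|M_\sigma\|\le4$. We work on $[\sigma,\sigma+2n]$. There $h/2\le\eta_t\le h$, because $m+\sigma=(k/h)^3$. Put
$$s_t=p_tq_t,\qquad x_*=\tfrac14\log(1/h),\qquad\sigma_1=\min\{t\ge\sigma:x_t\ge x_*\}.$$
Discard the five events
$$\mathcal E_\sigma(M^\circ;1,\sqrt\epsilon),\qquad\mathcal E_\sigma(M;h^{-0.3},h^{-0.55}),\qquad\mathcal E_\sigma(M;h^{-0.55},h^{-1.05}),$$
$$\mathcal E_{\sigma_1}(M;h^{-0.45},h^{-0.8}),\qquad\mathcal E_{\sigma+n}(M;\tfrac14,h).$$
The fourth is empty if $\sigma_1=\infty$. By Lemma C.1, their total probability is at most $C\epsilon^{1/40}$.

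Direct calculation from (5) gives
$$|\hat v_t-\hat e_t-2\Delta s_t|\le\iota_t+\lambda,\qquad\|v_t-e_t\|\le C(s_t+\iota_t+\lambda).\tag{17}$$
Also, $\sum_b\pi_{t,b}(1-\pi_{t,b})\le2(s_t+\iota_t)$.

Throughout the proof we maintain the conditions
$$\|M_t^\circ\|\le5,\qquad\sum_{i=\sigma}^t\eta_i\iota_i\le1.\tag{18}$$
If they hold before time $t$, then through time $t$ the idle logits have moved by at most $6$. The sum of all logits has moved by at most $\lambda nh\le1$, so $\phi_j+\phi_{j+1}$ has moved by at most $6K$. By (6) and (16), for $i\le t$,
$$\iota_i\le C\epsilon h\sqrt{s_i},\qquad\tfrac15e^{-|x_i|}\le s_i\le e^{-|x_i|}.\tag{19}$$
Maintaining (18) therefore proves part (a).

**Step 1: the switch follows the drift.** We show by induction that, up to time $\sigma_1$, (18) holds and
$$\|e_t\|\le h^{1/20}s_t.\tag{20}$$
Both hold at $\sigma$. Suppose they hold before $t\le\sigma_1$.

At any $i<t$ with $x_i\ge x_\sigma$, (6) and (19) give $s_i\ge h^{3/5}/5$. Then $\iota_i$, $\lambda$ and $\|e_i\|$ are all much smaller than $\Delta s_i$. By (17),
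$$\Delta\eta_is_i\le x_{i+1}-x_i\le3\Delta\eta_is_i,\qquad\eta_i+\|v_i\|\le Cs_i.\tag{21}$$
So $x$ is increasing, and (21) holds for every $i<t$. Consequently,
$$\sum_{i=\sigma}^{t-1}s_i^y\le\frac Ch\int_{x_\sigma}^{x_t}e^{-(y-1)|x|}\,dx\qquad(y=0,1,2,3).\tag{22}$$

Taking $y=0$ gives $t-\sigma\le Ch^{-8/5}<n/2$, and hence $\sum_{i\le t}\eta_i\iota_i\le C\epsilon h^{2/5}$. Taking $y=2,3$ and using Lemma D.1 gives
$$\langle M^\circ\rangle_{\sigma,t}\le C\epsilon,\qquad\langle M\rangle_{\sigma,t}\le Ch^{-1}\min\{1,e^{2x_t}\}.\tag{23}$$
Outside the first discarded event, (18) holds at $t$. For (20) there are two cases.

- If $x_t\le-x_*$, the variation of $M$ is at most $Ch^{-1/2}$. Outside the second event, $\max_{i\le t}\|M_i\|\le2h^{-0.3}$. By (4), $\|e_t\|\le Ch^{0.7}$, while $s_t\ge h^{0.6}/5$.
- If $x_t>-x_*$, then outside the third event $\max_{i\le t}\|M_i\|\le2h^{-0.55}$. Thus $\|e_t\|\le Ch^{0.45}$, while $s_t\ge h^{1/4}/C$.

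In both cases (20) follows. Therefore $\sigma_1<\sigma+n/2$. By (20) and (22) with $y=1$,
$$|\hat N_{\sigma_1}|\le Ch^{1/20}\log(1/h)\le1.$$

**Step 2: the switch leaves an error.** Let $\zeta$ be the minimum of $\sigma_1$ and the first time at which (18) or (20) fails. The bounds (19) and (21)–(23) used only the conditions at earlier times. They therefore hold up to $\zeta$ on every sample path, including the discarded ones. Thus
$$X=\sqrt h\,(\hat M_\zeta-\hat M_\sigma)$$
is the terminal value of a martingale whose increments and predictable variation are at most $C$.

We next bound its variance from below. By Step 1, $\zeta=\sigma_1$ with probability at least $1/2$. In that case, $x_\sigma\le0$ and (21) give at least $1/(Ch)$ indices $i<\zeta$ with $x_i\in[1,2]$. Fix one of them.

With $\psi(x)=e^x/(1+e^x)^2$, the vector $F$ in (9) satisfies
$$\hat F_{i,j+1}=2s_i+q_i\iota_i=2\psi(x_i)+O(\iota_i),$$
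and the same holds at $i+1$. On $[1,3]$, $|\psi'|$ is bounded below by a positive absolute constant. By (19) and (21),
$$|\hat F_{i+1,j+1}-(1-\beta_{i+1})\hat F_{i,j+1}|\ge h/C-C\epsilon h-Ch^2\ge h/C.$$
Arm $j+1$ is drawn with probability at least $1/2$. Given that draw, the bit $\chi$ in (9) gives $\hat\Xi$ variance at least $h^2/C$. Since $B\le C$ and $\Lambda_{i+1}\ge1/(ch)$, we get $\mathbb E_i(\Lambda_{i+1}\hat\xi_{i+1})^2\ge1/C$.

Summing over these indices shows $\mathbb E[X^2\mid\mathcal F_\sigma]\ge1/C$. By Lemma C.2, $X\ge1/C$ with probability at least $1/C$. This is far larger than the probability of the discarded events. Hence, with probability at least $1/C$, none of them occurs and
$$\hat M_{\sigma_1}\ge3D,\qquad\text{where }D=h^{-1/2}/C.$$
We fix this $D$ and work on this event from now on.

**Step 3: the error moves the logits.** For $\sigma_1\le t\le\sigma+2n$, we maintain (18) and
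$$\|M_t-M_{\sigma_1}\|\le h^{-0.45}.\tag{24}$$
Suppose both hold before $t$. For $\sigma_1\le i<t$ we then have $\hat M_i\ge2D$ and $\|M_i\|,\|N_i\|\le3h^{-0.55}$. In particular, $\|e_i\|\le Ch^{0.45}$.

Since $\alpha_i\ge h^2/C$, (4) gives, for $\sigma_1\le i\le t$,
$$\hat N_i\ge-1+2D\big(1-e^{-(i-\sigma_1)h^2/C}\big).$$
By (17), the accumulated drift of $x$ since $\sigma_1$ is at least $-\sum\eta_l(\iota_l+\lambda)\ge-2$. Therefore
$$x_i\ge x_*-4+D\min\{1,(i-\sigma_1)h^2/C\}.\tag{25}$$
It follows that $s_i\le Ch^{1/4}$ for $i\le t$, and $\|v_i\|\le Ch^{1/4}$ for $i<t$. Summing a geometric series gives
$$\sum_{i=\sigma_1}^t\sqrt{s_i}\le Ch^{1/8}\big(h^{-3/2}+ne^{-D/2}\big)\le Ch^{-11/8}.$$
By (19) and Lemma D.1,
$$\sum_{i=\sigma_1}^t\eta_i\iota_i\le C\epsilon h^{5/8},\qquad\langle M^\circ\rangle_{\sigma_1,t}\le C\epsilon h^{1/8},\qquad\langle M\rangle_{\sigma_1,t}\le Ch^{-3/4}.$$
Add the first two bounds to their counterparts in Step 1. Outside the first and fourth discarded events, (18) and (24) hold at $t$. This completes the induction, and (25) gives $x_i\ge D$ for all $i\in[\sigma+n,\sigma+2n]$.

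**Step 4: the estimator forgets the error.** On this last interval, $s_i+\iota_i\le2e^{-D/2}$. Hence
$$\langle M\rangle_{\sigma+n,\sigma+2n}\le Cne^{-D/2}\le h.$$
Outside the fifth discarded event, $M$ stays within $1/4$ of $M_{\sigma+n}$. By (4),
$$\|N_{\sigma+2n}-M_{\sigma+n}\|\le\tfrac14+6h^{-0.55}e^{-nh^2/C}\le\tfrac12.$$
Thus $\Lambda\|e\|=\|M-N\|\le1$ at time $\sigma+2n$. ∎

### D.4 Proof of Theorem 4.3

We have $\mathbb E\|e_1\|^2\le2(1-\pi_{1,1})\le C\epsilon^3$. So, with probability at least $1/2$, time $1$ is $1$-quiet with lead $\Gamma_1=3\ell$.

Suppose we have reached a $j$-quiet time with lead $\Gamma_j$. Apply Lemma 4.1, and denote its endpoint by $\sigma_j'$. If $j\le K-2$, apply Lemma 4.2 at $\sigma_j'$, with $h=\eta_{\sigma_j'}$. Afterwards,
$$\phi_{j+1}-\phi_j\ge D=h^{-1/2}/C,\qquad|\phi_j+\phi_{j+1}|\le C\log(1/h).$$
Hence $\phi_j\le-D/3$ and $\phi_{j+1}\ge D/3$, where $D\ge\epsilon^{-1/4}/C$. The idle logits have moved by at most $9$, the clock is at most $Ch^{-2}\le e^{D/3}$, and $\Lambda\|e\|\le1$. The new time is therefore $(j+1)$-quiet, and
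$$\tau_{\sigma_j'}\ge\min\{e^{\Gamma_j/2},\Gamma_j/\lambda\}/C,\qquad\Gamma_{j+1}\ge D/3\ge\tau_{\sigma_j'}^{1/4}/C.\tag{26}$$

Continue until time $\sigma_{K-1}'$, stopping earlier if the deadline passes. Arm $K$ is idle in the first $K-2$ stages and has probability below $1/2$ on the last plateau. There are fewer than $2K$ applications of the lemmas. So, with probability at least $1/C$, either $T_{\rm hit}>t^\star$, or all the bounds (26) hold and $T_{\rm hit}>\sigma_{K-1}'$.

**(a)** Use (R1). Since $\Gamma_j\ge3\ell$, we have $e^{\Gamma_j/2}\ge\Gamma_j/(6\epsilon)$. Thus
$$\tau_{\sigma_1'}\ge\frac1{C\epsilon},\qquad\tau_{\sigma_{j+1}'}\ge\frac{\tau_{\sigma_j'}^{1/4}}{C\epsilon}.$$
Induction gives $\tau_{\sigma_j'}\ge\epsilon^{-\frac43(1-4^{-j})}/C$. As $t\ge\tau_t^{3/2}/C$, we obtain $\sigma_{K-1}'\ge\epsilon^{-2+8/4^K}/C$. The deadline also exceeds this number.

**(b)** Use (R2), and put $y_j=\Gamma_j/16$. By (26), $y_2\ge\epsilon^{-3/8}/C\ge\epsilon^{-1/3}$. For $j\ge2$, we have $y_{j+1}\ge e^{2y_j}/C\ge e^{y_j}$. Finally,
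$$\sigma_{K-1}'\ge\tau_{\sigma_{K-1}'}\ge e^{y_{K-1}}\ge\exp^{(K-2)}(\epsilon^{-1/3}).$$

Both statements about $R_T$ follow from
$$R_T\ge\frac\Delta2\Pr(T_{\rm hit}>t)\min\{1,t/T\},$$
which holds for every integer $t\ge1$, together with $1/C>\epsilon$. ∎

### D.5 Proof of Theorem 4.4

Shift the logits at $\mathsf{in}$ so that they sum to zero, which the update preserves. Put
$$W_{t,a}=e^{-\theta_{t,a}},\qquad Z_t=\sum_ae^{\theta_{t,a}}\ge1,\qquad\delta_t=r_K-J_t.$$
Then $W_{1,a}\le\epsilon^{-3K}$.

The increment of $\theta_{t,a}$ is $\eta_ty$, where $|y|\le2$ and
$$\mathbb E_{t-1}y=\pi_{t,a}(r_a-J_t-\lambda/2)+\nu,\qquad\mathbb E_{t-1}y^2\le4\pi_{t,a}+2\nu^2.$$
Using $e^{-z}\le1-z+2z^2$ for $|z|\le2$, and $W_{t,a}\pi_{t,a}=1/Z_t$, we get
$$\mathbb E_{t-1}W_{t+1,a}\le\Big(1-\frac{\eta_t\nu}2\Big)W_{t,a}+\frac{\eta_t}{Z_t}\Big(J_t-r_a+\frac\lambda2+8\eta_t\Big).\tag{27}$$

**(a)** By (27), $\mathbb EW_{t,a}\le\max\{\epsilon^{-3K},18/\nu\}=\epsilon^{-3K}$ for all $t$. Since $\theta_{t,K}\le K\log\sum_aW_{t,a}$, Jensen's and Markov's inequalities give
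$$\mathbb E\theta_{t,K}\le C\ell,\qquad\Pr(\theta_{t,K}>C\ell)\le\epsilon^2.\tag{28}$$

Let $t_1$ be the first time with $\eta_t\le\epsilon^{1/3}$. Let $t_2$ be the first time with $\nu(\tau_{t_2}-\tau_{t_1})\ge C'\ell$, for a sufficiently large $C'=P^{O(1)}$. Then $t_2\le C(\ell/\epsilon)^{3/2}$.

Let $E$ be the event that $\delta_t>\Delta/4$ throughout $[t_1,t_2)$. At such times the last term of (27) is nonpositive for $a=K$. Hence
$$\mathbb E[W_{t_2,K}\mathbf1_E]\le\epsilon^{-3K}e^{-C'\ell/2}.$$
Together with (28), this gives $\Pr(E)\le2\epsilon^2$.

We next show that the gap rarely grows again. Always $|\delta_{t+1}-\delta_t|\le C\eta_t$. If $t\ge t_1$ and $\delta_t\in[\Delta/4,\Delta/2]$, then $\pi_{t,K}\ge1/2$, so $\|\nabla J\|\ge\pi_{t,K}\delta_t\ge\Delta/8$. Smoothness gives
$$\mathbb E_{t-1}\delta_{t+1}\le\delta_t-\eta_t(\Delta^2/64-C\lambda-C\eta_t)\le\delta_t-\eta_t\Delta^2/100.$$
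Thus $\exp(\epsilon^{-1/4}\delta_t)$ is a supermartingale while the gap is in this interval. An excursion entering from below starts below $\Delta/3$. It therefore exits above with probability at most $\exp(-\epsilon^{-1/4}\Delta/6)$.

Take $T=\lceil2t_2/\epsilon\rceil$ and a union bound over entry times. With probability at least $1-3\epsilon^2$, we have $\pi_{t,K}\ge1/2$ throughout $[t_2,T]$.

Finally, summing the expected increments of $\theta_{t,K}$ and using (28) gives
$$\eta_T\sum_{t\le T}\mathbb E[\pi_{t,K}\delta_t]\le C\ell+\lambda\tau_{T+1}/2.$$
Since $\tau_{T+1}\le\frac32T\eta_T$,
$$TR_T\le t_2+3\epsilon^2T+C\ell T^{1/3}+\tfrac32\lambda T\le\epsilon T.$$

**(b)** Let $t_0$ be the first time with $\eta_t\le\Delta/32$. It is bounded in terms of $K$ and $k$. Put
$$U_t=\sum_aW_{t,a}+\frac{8K}\Delta W_{t,K},$$
so that $U_{t_0}\le C\epsilon^{-3K}$. For $t_0\le t<T_{\rm hit}$ we have $\delta_t\ge\Delta/2$, and (27) gives $\mathbb E_{t-1}U_{t+1}\le U_t-\eta_t/Z_t$.

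Set $\bar U=C\epsilon^{-3K-1}$. By the maximal inequality for nonnegative supermartingales and Markov's inequality, with probability at least $1-2\epsilon$,
$$\sup_{t_0\le t<T_{\rm hit}}U_t\le\bar U,\qquad\sum_{t_0\le t<T_{\rm hit}}\frac{\eta_t}{Z_t}\le\bar U.$$
The logits sum to zero, so the first bound implies $Z_t\le K\bar U^{K-1}$. The second then gives $\tau_{T_{\rm hit}}\le C\bar U^K$. Hence $T_{\rm hit}\le C\epsilon^{-3K(3K+1)/2}\le\epsilon^{-6K^2}$. ∎

## E Proofs of results in Section 4.2

### E.1 Proof of Lemma 4.6

**Parameters.** Choose $H\le C$ so that the truncation error in Proposition 3.1 is at most $\nu/4$. For a sufficiently large constant $C_0=C_0(k)$, set
$$b=\frac{16H+2}{(1-\gamma)^2},\qquad\Theta=C_0|\mathcal S||\mathcal A|\log\frac{2|\mathcal S||\mathcal A|}\lambda,\qquad\kappa=2\Theta b^2,\qquad c=17\kappa.$$
Let $m$ be the least positive integer for which
$$\eta_0=km^{-1/3}\le\min\Big\{k^3,\frac1{2L},\frac1{2H\sqrt c}\Big\}.$$
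Since $m\le T$, we have $\eta_t\ge k\lambda/2$ for $t\le T$.

**Concentration.** Put $\theta_0=\theta_1$. If $\|\theta_t-\theta_{t-1}\|\le1/(2H)$, each importance weight satisfies $|\log w|\le2H\|\theta_t-\theta_{t-1}\|\le1$. Hence $|w-1|\le4H\|\theta_t-\theta_{t-1}\|$, and Proposition 3.1 gives
$$\|\xi_t\|\le z_t:=b\big(\beta_t+\min\{\|\theta_t-\theta_{t-1}\|,1\}\big).$$
Let $\tilde\xi_t$ equal $\xi_t$ when this step condition holds, and zero otherwise. These are martingale differences with predictable bounds $z_t\in[b\beta_T,2b]$.

For scalar martingale differences $X_i$ with predictable bounds $y_i$, the Azuma–Hoeffding inequality states that
$$\Pr\Big(\Big|\sum_iX_i\Big|\ge x,\ \sum_iy_i^2\le w\Big)\le2e^{-x^2/(2w)}.$$
Consider the $O(T^2)$ deterministic weight sequences $a_i=\Pi_{i,t}\mathbf1\{i\le t\}$ and $a_i=\Lambda_i\mathbf1\{r<i\le t\}$, for $r\le t\le T$. For each of them, $\sum_ia_i^2z_i^2$ ranges over $O(\log T)$ dyadic levels. A union bound over sequences, levels and coordinates shows that, with probability at least $1-\lambda$, all of them satisfy
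$$\Big\|\sum_ia_i\tilde\xi_i\Big\|^2\le\Theta\sum_ia_i^2z_i^2.\tag{29}$$

Work on this event and define $Y_t=\Theta\sum_{i\le t}\Pi_{i,t}z_i^2$. Then $Y_1\le\kappa$ and
$$Y_{t+1}\le(1-\beta_{t+1})Y_t+\kappa\big(\beta_{t+1}^2+\eta_t^2\|v_t\|^2\big).\tag{30}$$

Suppose that $Y_t\le2\kappa$ and $\tilde\xi_i=\xi_i$ for all $i\le t$. Then (29) gives $\|e_t\|^2\le Y_t$, so $\|v_t\|^2\le2b^2+2Y_t\le5\kappa$. The next step therefore has norm at most $1/(2H)$. Moreover,
$$Y_{t+1}\le2\kappa(1-\beta_{t+1})+\beta_{t+1}(\kappa+5\kappa/17)\le2\kappa.$$
By induction, $\tilde\xi_t=\xi_t$ and $\|e_t\|^2\le Y_t$ for all $t\le T$.

**Proof of (7).** We have $\|v_t-\nabla J_\mu(\theta_t)\|\le\sqrt{Y_t}+2\lambda$. Smoothness and $\eta_t\le1/(2L)$ give
$$J_\mu(\theta_{t+1})\ge J_\mu(\theta_t)+\tfrac14\eta_t\|v_t\|^2-\eta_tY_t-4\eta_t\lambda^2.$$
Also, $\eta_t^{-1}-\eta_{t-1}^{-1}\le\eta_{t-1}^2/(3k^3)\le\eta_t$. So (30) gives
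$$\frac{Y_{t+1}}{8\kappa\eta_t}-\frac{Y_t}{8\kappa\eta_{t-1}}\le-2\eta_tY_t+\tfrac18\eta_t\|v_t\|^2+\tfrac18c^2\eta_t^3.$$
Combining these inequalities and using $\lambda\le C\eta_t$ proves (7).

**Proof of (8).** Start $M$ and $N$ at $r$. We have $\Lambda_r^2\|e_r\|^2\le C\Psi_r/\eta_r$ and $\Lambda_{l+1}^2z_{l+1}^2\le Cf_l$. By (29), and then by summing (7),
$$\max_{r\le i\le t}\|M_i\|^2\le\frac{C\Psi_r}{\eta_r}+C\sum_{l=r}^{t-1}f_l\le\frac C{\eta_t}\Big(\Psi_r+\sum_{l=r}^{t-1}\eta_l^3\Big).$$
By (4), $\|N_{i'}-N_i\|\le2\max_{r\le l\le t}\|M_l\|$, which proves (8). ∎

### E.2 Proof of Theorem 4.7

If $m>T$, the claim is trivial after enlarging $C$. Otherwise, work on the event of Lemma 4.6. Shift each state's logits to sum to zero, which the update preserves. Write $A_t=A^{\pi_{\theta_t}}$ and define the *depth*
$$D_t=\max_{s,a}(-\theta_t(s,a)).$$
All logits lie in $[-D_t,|\mathcal A|D_t]$.

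**Step 1: logits and advantages.** By (1), (3) and the choice of $H$,
$$v_t(s,a)-e_t(s,a)\ge\pi_{\theta_t}(a|s)\Big(\frac{d_\mu^{\pi_{\theta_t}}(s)A_t(s,a)}{1-\gamma}-\frac\lambda{|\mathcal S|}\Big)+\frac{3\nu}4.$$
Put $\bar D=\log\frac8{\nu(1-\gamma)^2}$. Since $\pi_\theta(a|s)\le e^{\theta(s,a)}$ and $d_\mu^\pi\ge(1-\gamma)\mu$,
$$v_t(s,a)-e_t(s,a)\ge\frac\nu2\quad\text{if }\theta_t(s,a)\le-\bar D\ \text{ or }\ A_t(s,a)\ge\frac\lambda{\mu_{\min}}.\tag{31}$$

Let $n_{r,t}$ be the square root of the left side of (8). For each logit, consider the last time in $[r,t)$ at which it exceeded $-\bar D$, if there is one. Applying (31) after that time gives
$$D_t\le n_{r,t}+\max\{\bar D+1,\ D_r-\nu(\tau_t-\tau_r)/2\}.\tag{32}$$

The visitation distribution from a state $s$ is at most $d_\mu^\pi/\mu(s)$ in every coordinate. So (1) gives
$$\|\nabla V^{\pi_{\theta_t}}(s)\|\le\|\nabla J_\mu(\theta_t)\|/\mu_{\min}\le C\sqrt{f_t}.$$
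By smoothness, each value changes by at most $C\eta_tf_t$ in one step. Therefore
$$\|A_{t+1}-A_t\|_\infty\le C\eta_tf_t.\tag{33}$$

**Step 2: halving the potential.** Fix $\bar t\le T$, and put $h=\eta_{\bar t}$ and $\omega=h^3/\lambda^2$. On $[\bar t/2,\bar t]$ the step sizes lie in $[h,2h]$. Since $h\ge k\lambda/2$, we have $\lambda\le C\omega$ and $\sqrt{\omega/h}\ge1/C$.

We choose sufficiently large polynomial quantities $C_1$, $C_2$, $C_3$, in that order, with $C_2$ an integer. In this step, $C$ does not depend on them. Call a time $r\ge\bar t/2$ *$y$-good* if
$$\Psi_r\le y,\qquad D_r\le C_1\sqrt{y/h}.$$
Suppose that $r$ is $y$-good and $y\ge C_3\omega$. Put
$$\Omega=\sqrt{y/h},\qquad W=C_2^2\Omega/\lambda.$$
A *round* runs from $r$ to the first time $r'$ with $\tau_{r'}-\tau_r\ge W$. We claim that $r'$ is $y/2$-good, provided $r'\le\bar t$.

For large $C_3$ we have $\Omega\ge\bar D+1$, and the terms $C\eta_t^3$ in (7) sum over the round to at most
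$$Ch^2W=CC_2^2\sqrt{y\omega}\le y/4.\tag{34}$$
Hence $\sum\eta_tf_t\le10y$ over the round, and $n_{r,r'}\le C\Omega$. By (32), $D_t\le2C_1\Omega$ throughout the round. For large $C_2$ we have $\nu W/2\ge C_1\Omega$, so
$$D_{r'}\le(C+1)\Omega\le C_1\Omega/\sqrt2.$$
This is the required depth bound.

Split the round into $C_2$ intervals, each of clock length at least $W/(2C_2)$. One of them, $I$, satisfies $\sum_{t\in I}\eta_tf_t\le10y/C_2$.

No pair $(s,a)$ can have $A_t(s,a)\ge\lambda/\mu_{\min}$ throughout $I$. Otherwise, by (31), its logit would rise by at least
$$\frac{\nu W}{4C_2}-C\Omega=\Big(\frac{C_2}{4|\mathcal S||\mathcal A|}-C\Big)\Omega>4|\mathcal A|C_1\Omega,$$
which exceeds the range allowed by $D_t\le2C_1\Omega$. It follows from (33) and (1) that
$$J_\mu^*-J_\mu(\theta_t)\le C(\lambda+y/C_2)\qquad(t\in I).$$

The clock length of $I$ is at least $C_2/(2\lambda)\ge1/h$. So some $t\in I$ has $Y_t\le10yh/C_2$. At that time,
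$$\Psi_t\le C(\lambda+y/C_2)\le y/4.$$
By (7) and (34), $\Psi_{r'}\le y/2$. This proves the claim.

**Step 3: iteration.** Let $r_0=\lceil\bar t/2\rceil$. Since $\sum_{t\le T}\eta_t^3\le C$, (7) gives $\Psi_{r_0}\le C$. Applying (8) and (32) from time $1$ gives $D_{r_0}\le C/\sqrt h$. Thus $r_0$ is $y_0$-good for some $y_0\le C$.

Run rounds with $y=y_0,y_0/2,\dots$ until $y\le C_3\omega$. Their clock lengths decrease geometrically, with total at most
$$\frac{CC_2^2}{\lambda\sqrt h}=\frac{CC_2^2\sqrt\omega}{h^2}.$$
If $\bar t\ge m+2$, the available clock time is $\tau_{\bar t}-\tau_{r_0}\ge k^3/(8h^2)$. Since $\omega\le k^3/(\lambda^2\bar t)$, the rounds finish before $\bar t$ whenever $\bar t\ge C_4/\lambda^2$, for a suitable polynomial $C_4$. For smaller $\bar t$, the asserted bound is trivial.

After these rounds, keep running rounds with $y=C_3\omega$. Each ends at a $y$-good time. By (34), the final incomplete round raises $\Psi$ by at most $y/4$. Hence $\Psi_{\bar t}\le2C_3\omega$, and
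$$J_\rho^*-J_\rho(\theta_{\bar t})\le\frac{\Psi_{\bar t}}{\mu_{\min}}\le\frac C{\lambda^2\bar t}.$$
Averaging over $\bar t\le T$ and accounting for the failure event gives
$$R_T\le C\lambda(1+\log T)+\frac{\lambda}{1-\gamma}.$$
Absorbing the logarithm into $C$ completes the proof. ∎
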